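# The Information Cost of a Latent Variable Interpretation of Canonical Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Gaussian vectors with $d$ nonzero canonical correlations are conditionally independent given a latent vector of dimension $d$. We study how much information the latent variable must carry when the observations are categorical and conditional independence is required to hold exactly. We show that the supremum of Wyner's common information over finite contingency tables with at most $d$ nonzero canonical correlations is $d^{1+o(1)}$. The lower bound holds even for tables with vanishing mutual information. The best earlier lower bound known to us is of order $\sqrt d$.

## 1 Introduction

Canonical correlation analysis (CCA) describes the dependence between two random objects by a list of correlations. A latent variable model describes it by a common cause. Bach and Jordan (2005) showed that the two descriptions agree for Gaussian vectors, and pointed to other exponential families as a direction for generalization. In this paper, we consider the multinomial family and ask how much information a common cause must carry in order to account exactly for $d$ canonical correlations. We determine the worst-case exponent: $O(d\log d)$ nats always suffice, whatever the numbers of categories, and $d^{1-o(1)}$ can be necessary.

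In Section 2, we review the Gaussian case and earlier work on tables. We state our results in Section 3. We prove the lower bound, which is the main result, in Section 4, and the upper bound in Section 5.

## 2 Review: latent variables for CCA

The population form of the result of Bach and Jordan (2005) is the following:

**Theorem 1** *Let $(x,y)$ be a pair of jointly Gaussian vectors with invertible covariance matrix. There is a vector $z\in\mathbb R^d$, jointly Gaussian with them, given which they are independent, if and only if at most $d$ canonical correlations are nonzero.*

The least information that such a latent variable can carry is $\frac12\sum_i\log\frac{1+\rho_i}{1-\rho_i}$, where the $\rho_i$ are the canonical correlations (see Sula and Gastpar, 2019). Karakasis and Saad (2026) survey these connections.

For a table of probabilities, the least number of latent classes is the nonnegative rank, which is unbounded already at rank three (Fiorini et al., 2012). Lower bounds on this number, such as the bound $\exp(\Omega(d/\log d))$ for 0/1 polytopes (Göös et al., 2018), do not bound the information from below, since most classes may have negligible probability. Braun and Pokutta (2013) and Braun et al. (2017) relate the two quantities. Their bounds for unique disjointness are of the order of the square root of the rank.

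An information cost of order $\sqrt d$ also follows from the forbidden intersection theorem of Frankl and Rödl (1987). The table proportional to $(|x\cap y|-n/4)^2$, indexed by subsets of an $n$-set with $4\mid n$, has rank $O(n^2)$, and its sub-tables without zeros occupy a fraction $e^{-\Omega(n)}$ of the cells. As in Kahn and Kalai (1993), the square ensures nonnegativity, but it also squares the rank. Our construction avoids this loss.

## 3 Information cost of canonical correlations

### 3.1 Definitions

Let $p$ be a distribution on a product $\mathcal X\times\mathcal Y$ of finite sets. CCA of the indicator vectors of $x$ and $y$ gives the expansion

$$p(x,y)=p(x)p(y)\Big(1+\sum_{i=1}^d\rho_i\varphi_i(x)\psi_i(y)\Big),\qquad 0<\rho_i\leqslant1, \tag{1}$$

where each family of canonical variables is centered and orthonormal. Thus $d=\operatorname{rank}p-1$. The *common information* (Wyner, 1975) is

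$$\mathcal C(p)=\inf\{I(x,y;z):\ x\text{ and }y\text{ are independent given }z\}.$$

No restriction is placed on the latent variable $z$. Logarithms are natural.

### 3.2 Latent variable bounds

**Theorem 2** *For every $\varepsilon>0$ and all sufficiently large $d$, there is a finite table $p$ with at most $d$ nonzero canonical correlations such that:*

*(a) every entry is at most $(1+\varepsilon)/(|\mathcal X||\mathcal Y|)$, and hence $I(x;y)\leqslant\varepsilon$;*

*(b) every sub-table without a zero entry contains at most a fraction $\exp(-d^{1-\varepsilon})$ of the cells;*

*(c) $\mathcal C(p)\geqslant d^{1-\varepsilon}$.*

**Theorem 3** *For every finite table with at most $d\geqslant1$ nonzero canonical correlations, $x$ and $y$ are independent given a discrete latent variable of entropy $O(d\log(d+1))$.*

Since $I(x,y;z)$ is at most the entropy of $z$, the worst-case common information is $d^{1+o(1)}$. Note that exact conditional independence is essential in Theorem 2, because by (a) the two variables are already nearly independent.

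## 4 Proof of Theorem 2

We construct an integer-valued function $f(x,y)$ of low rank that has many zeros in every large rectangle and far fewer negative values. We then remove the negative values by sampling rows and columns.

The sign of $f$ is controlled by two tests. Simply penalizing violated checks would not work, because a large rectangle can force a violation and so avoid all zeros. Each test will therefore verify the number of violations of the other, so that the penalties cancel exactly.

### 4.1 Functions on product spaces

For a function $\Phi=\sum_\chi\hat\Phi(\chi)\chi$ on a finite abelian group, let $\|\Phi\|=\sum_\chi|\hat\Phi(\chi)|$. This norm is submultiplicative and dominates the uniform norm. It does not increase when we translate, compose with a homomorphism, fix some variables, or average over them with fixed weights. "Within $\eta$" refers to the uniform norm. The *weight* $|e|$ of a vector is its number of nonzero coordinates. For $e\in\mathbb F_3^N$ with $3\mid N$, let $E(e)=2N/3-|e|$ be its excess of zeros.

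The first lemma uses an analytic argument in the style of Borwein et al. (1999).

**Lemma 1** *Let $G$ be a $[0,1]$-valued function on a product of $N$ finite abelian groups, and let $1\leqslant t\leqslant N$. Assume that $G$ is within $e^{-t}$ of a function $\Phi$ with $\|\Phi\|\leqslant W$, where $W\geqslant1$. If the mean of $G$ exceeds $4W\exp(-t^2/(30N))$, then $G$ exceeds $e^{-t}$ at some vector of weight at most $t$.*

**Proof** Suppose not. Let $|\chi|$ be the number of coordinates on which $\chi$ is nontrivial. The polynomial $h(\rho)=\sum_\chi\hat\Phi(\chi)\rho^{|\chi|}$ is bounded by $W$ on the unit disc. For $\rho\in[0,1]$, it is the expectation of $\Phi$ when each coordinate is independently set to zero with probability $\rho$ and is otherwise uniform.

Let $\delta=t/(6N)$. For $\rho\in[1-\delta,1]$, the weight exceeds $t$ with probability at most $2^{-t}$, so $|h(\rho)|\leqslant3\cdot2^{-t}$. The harmonic measure of this slit, seen from $0$, is $\frac2\pi\arcsin\frac{\delta}{2-\delta}\geqslant\delta/\pi$. The two-constants theorem gives $|h(0)|\leqslant3W2^{-t\delta/\pi}$. Since $h(0)$ is the mean of $\Phi$, this is a contradiction. ■

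**Lemma 2** *There is $c_0>0$ such that the following holds for large $N$. Let $\phi$ be an integer-valued function on a finite abelian group $\mathcal G$, with $\|\phi\|\leqslant c_0N$, and let $\Phi$ be a function on $\mathcal G\times\mathbb F_3^N$. Then the average of $\Phi(u,e)$ over $\{e:E(e)=\phi(u)\}$ is, as a function of $u$, within $e^{-c_0N}\|\Phi\|$ of a function of norm at most $\|\Phi\|$.*

**Proof** It suffices to treat a character of $\mathbb F_3^N$ that is nontrivial on $j\geqslant1$ coordinates. Its average $\kappa_j(\lambda)$ over $\{E=\lambda\}$ satisfies

$$\sum_j\binom Nj\kappa_j(\lambda)s^j=\big[(1+s)^{1/3}(1-s/2)^{2/3}\big]^N\exp\Big(\lambda\log\frac{1+s}{1-s/2}\Big).$$

The bracket is $1+O(s^2)$. Cauchy's formula on $|s|=r\leqslant1/2$ therefore gives

$$\|\kappa_j\circ\phi\|\leqslant\Big(\frac j{rN}\Big)^j\exp(Cr^2N+Crc_0N)$$

for an absolute constant $C$. With $r=e^2j/N$, this is at most one for all $j\leqslant c_1N$, provided that $c_0$ and $c_1$ are small.

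For $j>c_1N$, at least $2^j$ characters have the same average. For $|\lambda|\leqslant c_0N$, Parseval's identity gives

$$2^j\kappa_j(\lambda)^2\leqslant1/\mathbb P(E=\lambda)\leqslant(N+1)\exp(Cc_0^2N).$$

Hence $|\kappa_j(\lambda)|\leqslant e^{-c_0N}$ when $c_0$ is small relative to $c_1$, and these characters can be discarded. ■

**Lemma 3** *There are constants $c,C>0$ such that the following hold for large $N$ and independent uniform $x,y\in\mathbb F_3^N$. Write $\nu_i=\mathbb P(x\in\mathcal A,\,y\in\mathcal B\mid|x-y|=i)$.*

*(a) For any sets $\mathcal A,\mathcal B$ and any $i\geqslant N/4$, we have $\nu_{i-1}\geqslant c\nu_i-e^{-cN}$.*

*(b) If $\mathcal A,\mathcal B$ have density at least $e^{-r}$, with $1\leqslant r\leqslant cN$, then $\nu_{2N/3-\lambda}\geqslant\exp(-C\sqrt{rN})$ for every integer $\lambda\in[0,N/10]$.*

**Proof** (a) Razborov (1992) proved that every rectangle satisfies $\mu_1\geqslant c\mu_0-e^{-cl}$ for large $l$. Here $\mu_0$ and $\mu_1$ are the uniform measures on pairs of $l$-subsets of a $(4l-1)$-set with zero and one common element.

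Take $l$ maximal with $4l-1\leqslant i$. Encode membership by $0$ on both sides, and non-membership by $1$ on the first side and $2$ on the second. Append $i-4l+1$ unequal and $N-i$ equal coordinates. Then apply to both sides the same random permutation of the coordinates, and of the symbols in each coordinate. This maps $\mu_0$ and $\mu_1$ to the uniform measures at distances $i$ and $i-1$.

(b) We use reverse hypercontractivity (Mossel et al., 2013): if $y$ is obtained from a uniform $x$ by resampling each coordinate with probability $1/2$, then $\mathbb P(x\in\mathcal A,y\in\mathcal B)\geqslant e^{-C_1r}$, for an absolute constant $C_1$. By averaging over translates of $\mathcal B$, the same bound holds for any i.i.d. additive noise that gives each symbol probability at least $1/6$.

Take such a noise, symmetric in $\pm1$, for which $E(x-y)$ has mean $\lambda-\Delta$, where $\Delta=C_2\sqrt{rN}$. For large $C_2$, Hoeffding's inequality yields $\lambda'\in[\lambda-2\Delta,\lambda]$ with $\nu_{2N/3-\lambda'}\geqslant e^{-C_1r}/2$. Now apply (a) at most $2\Delta$ times. The additive errors are negligible when $r/N$ is small. ■

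### 4.2 Construction

Fix an integer $m\geqslant60$. From now on, constants may depend on $m$, and $c,C$ may change from line to line. Let $q$ be a large power of three, let $n=q^m$, and set

$$n_C=\frac n{q^2},\qquad n_L=\frac n{q^8},\qquad n_F=\frac n{q^9},$$

$$t_S=\frac n{q^8},\qquad t_F=\frac n{q^{10}},\qquad t_B=\frac n{q^{13}},\qquad R=\frac n{q^{52}}.$$

Fix also $m+1$ distinct primes $\ell\in[q,2q]$.

**The first test.** This is the sum-check protocol of Lund et al. (1992), applied to an inner product. For each $\ell$, let $k=\lfloor(\ell-2)/(2m)\rfloor$ and $s=k^m=\Theta(n)$. View $a,b\in\mathbb F_\ell^s$ as functions on $\{0,\dots,k-1\}^m$. Extend them to polynomials on $\mathbb F_\ell^m$ of degree less than $k$ in each variable, and let $P_0$ be the product of the two extensions.

For an array on $\mathbb F_\ell^m$, let $\Sigma_i$ be the operator that sums over the values $0,\dots,k-1$ of the $i$th coordinate. Its output is again an array on $\mathbb F_\ell^m$, constant in that coordinate. Let $\Delta_i$ be the finite difference in the $i$th coordinate. Put $P_i=\Sigma_iP_{i-1}$, so that $P_m$ is the constant $\langle a,b\rangle$. The *honest proof* $\pi(a,b)=(P_0,\dots,P_{m-1})$ is bilinear in $(a,b)$.

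For arbitrary arrays $w=(w_0,\dots,w_{m-1})$, with $w_m=0$, the *check arrays* are

$$\sigma_0=w_0-P_0,\qquad\sigma_i=w_i-\Sigma_iw_{i-1},\qquad\sigma_i'=\Delta_i^{2k-1}w_{i-1}\qquad(1\leqslant i\leqslant m). \tag{2}$$

**Lemma 4** *If $\langle a,b\rangle\neq0$, then for every $w$ the total weight $V$ of the check arrays is at least $cn/q$.*

**Proof** Let $D_i=|w_i-P_i|$, so that $D_m=\ell^m$. At least $D_i/\ell-V$ lines in direction $i$ contain a point where $w_i\neq P_i$ and no nonzero check. On such a line, $w_{i-1}-P_{i-1}$ is a nonzero polynomial of degree less than $\ell/2$. Hence $D_{i-1}\geqslant(D_i-\ell V)/2$, and so $V\geqslant D_0\geqslant2^{-m}\ell^m-\ell V$. ■

Let $\mathcal G_B$ be the product over $\ell$ of the spaces of $w$. Let $M$ be the part of Eq. (2) that is linear in $w$, for all the primes together. The map $M$ is injective, and $|Mw|\leqslant Cq|w|$.

**Hashes.** For an array $\sigma$ indexed by a finite field, with values in its prime field, define

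$$\operatorname{hash}(\sigma)=\Big(\sum_\omega\sigma(\omega)\omega^i\Big)_{0\leqslant i<2t_F}.$$

We apply this to check arrays by identifying $\mathbb F_\ell^m$ linearly with $\mathbb F_{\ell^m}$, and to vectors of $\mathbb F_3^{n_F}$ by indexing them by $\mathbb F_{n_F}$. By the Vandermonde determinant,

$$\operatorname{hash}(\sigma)=\operatorname{hash}(\sigma')\ \text{ and }\ |\sigma'|\leqslant t_F\quad\Longrightarrow\quad|\sigma|\geqslant|\sigma'|. \tag{3}$$

Let $Hw$ be the list of hashes of the arrays in $Mw$, and let $\Gamma=\ker H$.

Every honest proof lies in $\Gamma$. Indeed, the arrays in $M\pi(a,b)$ are $P_0$ and constants, so they have total degree less than $\ell-1$. For $i<\ell^{m-1}$, the function $\omega^i$ has degree at most $(m-1)(\ell-1)$ in the coordinates of $\omega$, because the Frobenius map is linear. Finally, a polynomial of degree less than $m(\ell-1)$ sums to zero over $\mathbb F_\ell^m$.

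**The second test.** Let $S$ be a list of hashes, one for a vector in $\mathbb F_3^{n_F}$ and one for each check array, and let $e_L\in\mathbb F_3^{n_L}$. We call $(S,e_L)$ *certified* if there are arrays with these hashes, each of weight at most $t_F$, whose total weight is at least $E(e_L)$.

**Lemma 5** *There is a 3-CNF formula with $J\in[n/q^7,2n/q^7]$ clauses, in $3J$ auxiliary bits and some input bits, with the following properties. Each input bit is a function of one linear form in $(S,e_L)$, over $\mathbb F_3$ or one of the $\mathbb F_\ell$. Each auxiliary bit occurs in $O(1)$ clauses. If $(S,e_L)$ is certified, some assignment of the auxiliary bits satisfies all clauses. Otherwise, every assignment violates at least $cJ$ clauses.*

**Proof** We use quasi-linear proofs of proximity (Ben-Sasson and Sudan, 2008, Dinur, 2007). For fixed $\delta>0$, a Boolean circuit of size $N$ has an associated 3-CNF formula with $N\operatorname{polylog}N$ clauses, in the inputs of the circuit and auxiliary bits. Accepted inputs extend to satisfying assignments. For inputs at relative distance at least $\delta$ from all accepted ones, every extension violates a fraction at least $c(\delta)>0$ of the clauses.

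Pad each hash to length $n_L$ over its prime field. Encode it, and also $e_L$, by a systematic linear code of constant rate and relative distance with quasi-linear encoding circuits, such as a concatenated Reed–Solomon code. Write each symbol in a binary linear code of common length $O(\log q)$ and constant relative distance. These are the input bits.

The circuit also receives a witness of $O(t_F\log n)=o(n_L)$ bits, which lists in order the nonzero entries of the arrays. It checks the encodings, the ordering, the total weight and the hashes. A hash consists of the first $2t_F$ coefficients of $\sum_\omega\sigma(\omega)/(1-\omega X)$, so it can be checked by adding fractions along a binary tree with fast polynomial multiplication. The circuit has size $n_L\operatorname{polylog}n$. If $(S,e_L)$ is not certified, its encoding with any witness is at constant relative distance from all accepted inputs.

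Treat the witness bits as auxiliary. Bound the number of occurrences of auxiliary bits by the expander replacement of Papadimitriou and Yannakakis (1991), which loses only constant factors. Finally, reach the stated sizes by taking copies of the formula on fresh auxiliary bits and adding unused bits. ■

Let

$$\mathcal G=\mathbb F_3^{n_F}\times\mathbb F_3^{n_L}\times\mathbb F_2^{3J}\times\mathbb F_3^{n_C}\times\mathcal G_B,$$

with elements $e=(e_F,e_L,e_S,e_C,e_B)$. Let $T_S(e)$ be the number of violated clauses when $S=(\operatorname{hash}(e_F),He_B)$ and the auxiliary bits are $e_S$. Define

$$g(e)=E(e_C)-q^3T_S(e)-E(e_L).$$

Choosing a complement of $\Gamma$ in $\mathcal G_B$, write $\mathcal G=\mathcal O\times\Gamma$. Then $g$ is a function on $\mathcal O$. Each clause depends on three linear forms with at most $2q$ values each. This has two consequences. First, $\|T_S\|\leqslant(2q)^{3/2}J$. Second,

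$$g(o-o')=\langle u(o),v(o')\rangle$$

for integer vectors $u,v$ of length $O(n_C+q^3J)=o(n)$, which depend on the $F$-components of $o,o'$ only through their hashes.

**Masks.** For each $\ell$, let $h=\lfloor s/10\rfloor$. Reduce $u$ and $v$ modulo $\ell$ and pad them with zeros to length $s-2h$. For *masks* $r,r'\in\mathbb F_\ell^h$, put

$$a=K\,(u(o),r,0),\qquad b=K^{-\top}(v(o'),0,r'), \tag{4}$$

where $K$ is an invertible matrix chosen below. Then $\langle a,b\rangle=g(o-o')$ modulo $\ell$.

For a character $\xi$ of $\Gamma$, the value of $\xi$ on the honest proofs is $\prod_\ell\exp(2\pi\mathrm i\,B_{\xi,\ell}(a,b)/\ell)$, for bilinear forms $B_{\xi,\ell}$. For each $\ell$, there are $\ell^{O(s)}$ such forms.

**Lemma 6** *The matrix $K$ can be chosen so that each of these forms $B$ satisfies one of the following:*

*(i) $B(a,b)=\theta\langle a,b\rangle+\langle Aa,A'b\rangle$ for a scalar $\theta$ and linear maps $A,A'$ onto some $\mathbb F_\ell^\rho$, and $Aa$ and $A'b$ have rank at least $\rho-C$ as affine functions of $r$ and $r'$;*

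*(ii) the part of $B(a,b)$ that is bilinear in $(r,r')$ has rank at least $cs$.*

**Proof** Take $K$ uniformly at random. It suffices to show that the failure probability for a fixed $B$ is $\ell^{-\Omega(Cs)}$, and then to take $C$ large.

Let $a_i$ and $b_i$ be the columns that multiply $r$ and $r'$ in Eq. (4). Their law is uniform over pairs of linearly independent, mutually orthogonal families. At the cost of a constant factor, we may treat either family as i.i.d. uniform, and the other as i.i.d. uniform in its annihilator. The same holds for initial segments of the families. We use the following union bound over subspaces: $j$ uniform vectors of $\mathbb F_\ell^\rho$ have rank at most $\rho-C$ with probability at most $\ell^{-C(j-\rho)}$.

If $B-\theta I$ has rank $\rho\leqslant h/2$ for some $\theta$, this bound gives (i).

Otherwise, let $h'=\lfloor h/8\rfloor$ and expose $a_1,\dots,a_{h'}$ in turn. Call step $i$ bad if $a_i$ and $B^\top a_i$ are dependent modulo the span of the earlier such pairs. In that case, the span contains $a_i$ or some $(B-\theta I)^\top a_i$. Its dimension is at most $h/4$, so the conditional probability of a bad step is at most $(\ell+1)\ell^{-h/4}$.

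Except with probability $\ell^{-\Omega(Cs)}$, there are fewer than $C$ bad steps. The forms $B(a_i,\cdot)$ then have rank at least $h'-2C$ on the annihilator of $a_1,\dots,a_{h'}$. Select $\lfloor h'/2\rfloor$ independent ones, and apply the union bound to their values at $b_1,\dots,b_{h'}$. This gives (ii). ■

**The function $f$.** Rows and columns are triples $x=(o,\gamma,r)$ and $y=(o',\gamma',r')$, each consisting of an element of $\mathcal G$ and one mask for each prime. Let $T_B$ be the total weight, over all primes, of the arrays in Eq. (2), with $w=x_B-y_B$ and with $a,b$ as in Eq. (4). Let $\pi\in\Gamma$ collect the corresponding honest proofs, and put

$$e=e(x,y)=(o-o',\ \gamma-\gamma'-\pi).$$

When $x$ and $y$ are independent and uniform, as we now assume, $e$ is uniform on $\mathcal G$ and independent of $(x,r')$. The check arrays are those of $Me_B$, with the constant $g(e)$ subtracted from $\sigma_m$. Thus $T_B$ is a function of $e$, equal to $|Me_B|$ when $g(e)=0$. We define

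$$f=T_B+|e_F|+q^3T_S-E(e_C)=T_B+|e_F|-E(e_L)-g. \tag{5}$$

Each of the $O(n)$ checks depends on $x$ through at most two field elements. Hence the real matrix $f(x,y)$ has rank $O(q^2n)$.

### 4.3 Negative values and zeros

**Lemma 7** $\mathbb P(f<0)\leqslant\exp(-cn/q^6)/|\mathcal G_B|$.

**Proof** Since $|g|<q^{m+1}$, a nonzero $g$ is nonzero modulo one of the primes. Lemma 4 then gives $f\geqslant cn/q-n_C>0$. Thus $f<0$ requires $g=0$ and $|Me_B|+|e_F|<E(e_L)$.

Since $M$ is injective, this leaves $\exp(O(n_L\log n))$ possible values of $e_B$. Moreover, by Eq. (3), the pair $(S,e_L)$ is not certified. Hence $E(e_C)\geqslant q^3T_S\geqslant cn/q^4$, which has probability at most $\exp(-cn/q^6)$ by Hoeffding's inequality. The result follows because $e_B$ and $e_C$ are independent. ■

Now fix a set $\mathcal A$ of rows and a set $\mathcal B$ of columns, and let

$$G_0(e)=\mathbb P(x\in\mathcal A,\,y\in\mathcal B\mid e).$$

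Let $G(e_F,e_L,e_S,e_B)$ be the average of $G_0$ over those $e_C$ for which $g=0$. The next lemma is the reason for the masks. Passing from parities to two-party tests in this way is an idea from leakage-resilient computation (Goyal et al., 2016).

**Lemma 8** *The function $G$ is within $\exp(-cn_C)$ of a function of norm $n^{O(1)}$.*

**Proof** Expand the indicator functions of $\mathcal A$ and $\mathcal B$ in characters of $\Gamma$, with coefficients $\alpha_\xi(o,r)$ and $\beta_\xi(o',r')$. By Parseval's identity, $\sum_\xi\|\alpha_\xi\|_2\|\beta_\xi\|_2\leqslant1$, where $L^2$ norms refer to uniform probability measures. For $(\delta,\eta)\in\mathcal O\times\Gamma$, we have

$$G_0(\delta,\eta)=\sum_\xi\xi(\eta)Q_\xi(\delta),\qquad Q_\xi(\delta)=\mathbb E_{o,r,r'}\ \alpha_\xi(o,r)\,\overline{\beta_\xi(o-\delta,r')}\,\xi(\pi).$$

Suppose first that $\xi$ satisfies (ii) of Lemma 6 for some prime. For fixed $o$ and $\delta$, the kernel $\xi(\pi)$ in $(r,r')$ is a bilinear phase, up to unimodular row and column factors. A bilinear phase of rank $j$ over $\mathbb F_\ell$ has operator norm $\ell^{-j/2}$ on $L^2$. These characters therefore contribute at most $e^{-cn}$ in total.

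Suppose next that $\xi$ satisfies (i) for every prime. When $g(\delta)=0$, the terms $\theta\langle a,b\rangle$ vanish. Let $D=\prod_\ell\ell^{\rho_\ell}$, and let $U(o)\in\mathbb C^D$ have coordinates

$$U(o)_\tau=\mathbb E_r\big[\alpha_\xi(o,r)\,\mathbf 1\{Aa=\tau_\ell\text{ for every }\ell\}\big].$$

Define $V(o')$ in the same way from $\beta_\xi$ and $A'b$. Then

$$Q_\xi(\delta)=\mathbb E_o\ U(o)^\top\mathcal F\,\overline{V(o-\delta)}\qquad\text{when }g(\delta)=0,$$

where $\mathcal F$ is a Fourier matrix with operator norm $\sqrt D$.

By (i), each event in the definition of $U$ has probability at most $q^{O(1)}/D$. The Cauchy–Schwarz inequality gives $\|U\|_2^2\leqslant q^{O(1)}D^{-1}\|\alpha_\xi\|_2^2$, and similarly for $V$. By Parseval's identity on $\mathcal O$, the right-hand side of the last display, as a function on all of $\mathcal O$, has norm at most

$$\sqrt D\,\|U\|_2\|V\|_2\leqslant q^{O(1)}\|\alpha_\xi\|_2\|\beta_\xi\|_2.$$

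Thus, on $\{g=0\}$, the function $G_0$ is within $e^{-cn}$ of a function of norm $n^{O(1)}$. We conclude by Lemma 2 with $\phi=q^3T_S+E(e_L)$, whose norm is $O(n/q^{5/2})=o(n_C)$. ■

**Lemma 9** *If $\mathcal A$ and $\mathcal B$ have density at least $e^{-R}$, then*

$$\mathbb P(x\in\mathcal A,\ y\in\mathcal B,\ f=0)\geqslant\zeta,\qquad\text{where }\ \zeta=\exp(-Cn/q^7)/|\mathcal G_B|.$$

**Proof** Let $\bar G(e_F,\lambda,e_B)$ be the average of $G$ over all $e_S$ and over the $e_L$ with $E(e_L)=\lambda$. We make $e_B$, $e_F$ and the errors in $e_S$ sparse, in this order.

*Step 1.* The mean of $\bar G(e_F,|e_F|,e_B)$ is the probability of $\mathcal A\times\mathcal B$ under the following law. All components of $x$ and $y$ other than $L$ and $C$ are independent and uniform. Then $(x_L,y_L)$ is uniform subject to $E(e_L)=|e_F|$. Finally, $(x_C,y_C)$ is uniform subject to $g=0$.

Among rows with the $C$-component omitted, at least a fraction $e^{-R}/2$ have a $C$-section of $\mathcal A$ of density at least $e^{-R}/2$. Repeat this observation with the $L$-component, and do the same for $\mathcal B$. Applying Lemma 3(b) first to $C$ and then to $L$ shows that the mean is at least

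$$\exp(-C\sqrt{Rn_C})=\exp(-Cn/q^{27}).$$

*Step 2.* We have $t_B^2/n=n/q^{26}$. By Lemmas 8 and 1, there is $e_B$ of weight at most $t_B$ for which the mean of $\bar G(e_F,|e_F|,e_B)$ over $e_F$ exceeds $e^{-t_B}$. Fix this $e_B$, and let $j=|Me_B|\leqslant Cqt_B$.

*Step 3.* Let $\nu(i,\lambda)$ be the average of $\bar G(e_F,\lambda,e_B)$ over $|e_F|=i$, and let $\mu_i=\mathbb P(|e_F|=i)$. Weights below $n_F/2$ have probability at most $e^{-cn_F}$. Hence some $i\geqslant n_F/2$ satisfies $\mu_i\nu(i,i)\geqslant e^{-t_B}/(2n_F)$.

For fixed $\lambda$, the law of the other components depends on $x_F$ and $y_F$ only through their hashes. The conditional probability of $\mathcal A\times\mathcal B$ given $(x_F,y_F)$ is therefore a sum, over $\exp(O(t_F\log n))$ pairs of hashes, of averages of indicator functions of rectangles. Since $t_F\log n=o(n_F)$, applying Lemma 3(a) $j$ times gives

$$\nu(i-j,i)\geqslant c^j\nu(i,i)-e^{-cn_F}.$$

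Also $\mu_{i-j}\geqslant8^{-j}\mu_i$. Thus the mean of $\bar G(e_F,|e_F|+j,e_B)$ over $e_F$ is at least $\exp(-Cn/q^{12})$.

*Step 4.* The function $e_F\mapsto|e_F|+j$ has norm $O(n_F)=o(n_L)$. By Lemmas 8 and 2, $\bar G(e_F,|e_F|+j,e_B)$ is within $e^{-cn_L}$ of a function of norm $n^{O(1)}$. Since $t_F^2/n_F=n/q^{11}$, Lemma 1 gives $e_F$ of weight at most $t_F$ at which it exceeds $e^{-t_F}$. Fix this $e_F$. Fix also $e_L$ with

$$E(e_L)=|e_F|+|Me_B| \tag{6}$$

for which the mean of $G$ over $e_S$ exceeds $e^{-t_F}$.

*Step 5.* The pair $(S,e_L)$ is certified by $e_F$ and $Me_B$. Let $e_S^0$ be a satisfying assignment. Since $t_S^2/J\geqslant n/(2q^9)$, Lemmas 8 and 1, applied after translating by $e_S^0$, give $e_S$ with $|e_S-e_S^0|\leqslant t_S$ and $G>e^{-t_S}$. For this choice, $T_S=O(t_S)$.

By Eq. (5) and Eq. (6), every $e_C$ with $g=0$ now gives $f=0$. The required value of $E(e_C)$ is $O(n/q^5)$, so it has probability at least $\exp(-Cn/q^8)$. The four fixed components have probability $3^{-n_F-n_L}2^{-3J}/|\mathcal G_B|$. Multiplying these two probabilities by $e^{-t_S}$ proves the lemma. ■

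### 4.4 Removing the negative values

Sample $Q=\lceil n^2e^R/\zeta\rceil$ rows $x_i$ and $Q$ columns $y_j$, independently and uniformly. By Lemma 7, $Q\,\mathbb P(f<0)\to0$. With probability tending to one, at least half of the sampled rows therefore have no negative entry in the sampled columns.

To see that the zeros survive, we use the method of Kleitman and Winston (1982). Suppose that $f(x_i,y_j)\neq0$ on $\mathcal I\times\mathcal J$. Start with $\mathcal B$ equal to the set of all columns of the original matrix. As long as some $x_i$ with $i\in\mathcal I$ has a set of zeros in $\mathcal B$ of measure at least $\zeta$, delete these zeros from $\mathcal B$. This stops after at most $1/\zeta$ steps.

Let $\mathcal A$ be the set of rows whose zeros in the final $\mathcal B$ have measure less than $\zeta$. Then $\mathcal A$ and $\mathcal B$ contain the rows and columns indexed by $\mathcal I$ and $\mathcal J$. By Lemma 9, one of them has density less than $e^{-R}$.

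The pair $(\mathcal A,\mathcal B)$ is determined by the rows selected in the procedure, and there are at most $(Q+1)^{1/\zeta}$ possible sequences of their indices. Fix a sequence and condition on its rows. By Chernoff's bound, a set of density less than $e^{-R}$ receives more than $6Qe^{-R}$ of the other samples with probability at most $2^{-6Qe^{-R}}$. We have $Qe^{-R}\geqslant n^2/\zeta$ and $\log Q=O(n\log n)$. A union bound shows that, with probability tending to one, every such $\mathcal I\times\mathcal J$ satisfies

$$\min(|\mathcal I|,|\mathcal J|)\leqslant7Qe^{-R}.$$

Next, let $N_0\geqslant n$ be the total number of entries of the check arrays. Each entry is a nonconstant affine function of $w$, so it vanishes with probability at most $1/q$. Moreover, $|f-T_B|=O(n/q^2)$. Hence $f$ has an upper bound $f_{\max}=N_0+O(n/q^2)$ such that $\mathbb E(f_{\max}-f)=O(n/q)$. By Markov's inequality, the sample average of $f_{\max}-f$ is $O(n/q)$ with probability at least $1/2$.

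Fix a sample with all three properties. Delete the rows that contain a negative entry, and normalize to obtain a table $p$. It has rank $O(q^{m+2})$, and its entries are at most $(1+O(1/q))/(|\mathcal X||\mathcal Y|)$. Its sub-tables without zeros contain at most a fraction $14e^{-R}$ of the cells.

The entropy of $(x,y)$ is thus at least $\log(|\mathcal X||\mathcal Y|)-O(1/q)$, so $I(x;y)=O(1/q)$. If $x$ and $y$ are independent given $z$, then almost every conditional distribution is supported on a sub-table without zeros. Consequently,

$$I(x,y;z)\geqslant R-\log14-O(1/q).$$

Recall that $R=q^{m-52}$. Choose $m$ with $(m-52)/(m+2)>1-\varepsilon$, and let $q$ be the largest power of three for which the rank bound is at most $d+1$. This proves Theorem 2. ■

## 5 Proof of Theorem 3

Let $r=d+1$. By Eq. (1), $p(x,y)=p(x)p(y)\langle u(x),v(y)\rangle$, where $u=(1,(\sqrt{\rho_i}\varphi_i)_i)$ and $v=(1,(\sqrt{\rho_i}\psi_i)_i)$. We view both as vectors in $\mathbb R^r$. Their mean squared lengths are at most $r$.

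Cover the ball of radius $10\sqrt r$ by $\exp(O(r\log r))$ disjoint cubes of side $1/(100r)$. Call $(x,y)$ *settled* if $v(y)$ lies in one of the cubes and $\langle u(x),\xi\rangle\geqslant0$ at every vertex $\xi$ of that cube. This holds whenever both vectors lie in the ball and $\langle u(x),v(y)\rangle\geqslant1/10$. Unsettled pairs therefore have probability at most $2/100+1/10<1/2$.

Write $v(y)=\sum_\xi\theta_\xi(y)\xi$ as a convex combination of the vertices of its cube. The settled pairs of one cube form a sub-table, on which

$$p(x,y)=\sum_\xi\big[p(x)\langle u(x),\xi\rangle\big]\big[p(y)\theta_\xi(y)\big].$$

This is a sum of $2^r$ nonnegative product terms. The unsettled pairs form one sub-table for each cube, and one more for the columns outside the cubes. Each of these has rank at most $r$ and fewer cells than $p$.

The label of the product term or unsettled sub-table has entropy at most $Cr\log r$, for an absolute constant $C$. By induction on the number of cells, each unsettled sub-table of positive mass, once normalized, admits a latent variable of entropy at most $2Cr\log r$. Appending it to the label gives a latent variable for $p$ of entropy at most $Cr\log r+\frac12\cdot2Cr\log r=2Cr\log r$. ■
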